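# From One ALOHA Frame to Many: Sharp Limits of Non-Adaptive Tag Population Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An RFID reader running framed-slotted ALOHA can estimate the number of tags from the idle slots it observes. With a fresh hash seed in each frame, averaging $k$ frames reduces the mean square error only by a factor $k$. We ask how fast the error can fall if every frame keeps its usual distribution, and hence its throughput, while a tag's slots in different frames may be correlated. We assume a static population within $z^{2/3}$ of a known prediction $z$, error-free idle/busy observations, and reply rules that do not depend on those observations. For a load $\rho$ bounded away from zero and infinity, we prove that the minimax mean square error is $(1+o(1))\,z(1-e^{-\rho})^k$ as $k\to\infty$ with $k\le\ln^2 z$. We also determine, up to an additive $O(\ln\ln z)$, the number of frames needed for an exact count. Two further bounds cover arbitrary non-adaptive reply patterns. With $z$ slots, one ordinary frame is asymptotically minimax, with mean square error $(e-2+o(1))z$. With $cz$ slots, where $c\to\infty$ and $c\le \ln^2z$, the minimax error is $ze^{-(\ln^2 2+o(1))c}$.

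## I. Introduction

### A. Context and Motivation

Framed-slotted ALOHA has its highest throughput when the frame length equals the number of tags. Yu and Chen [1] use such frames for a second purpose. They feed the idle slot frequency of each frame to an extended Kalman filter (EKF), whose estimate sets the next frame length. Their error bound converges exponentially, but to a mean square error of the order of the population $z$. Averaging lowers this floor slowly, since each frame is an independent measurement with variance about $(e-2)z$.

This independence comes from drawing a new hash seed in each frame. Yu and Chen point out that the opposite choice, repeating one seed, limits accuracy. Throughput, however, depends only on the distribution of a single frame. It places no constraint on the joint distribution of the slots that a tag chooses in different frames.

We therefore ask: *among all ways of correlating the frames, how fast can the estimation error decrease, and how much accuracy is lost by insisting on throughput-optimal frames?*

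### B. Summary of Contributions

We answer both questions in the model of Sec. IV. The population is static and within $z^{2/3}$ of a prediction $z$, observations are error-free, and the frame length and reply rule are fixed before the measurement starts.

- **One frame cannot be improved.** No non-adaptive protocol with $z$ slots has worst-case mean square error below $(e-2-o(1))z$, even if tags reply many times (Theorem 1).
- **Many frames can be improved exponentially.** For $k$ frames at a load $\rho$ bounded away from $0$ and $\infty$, the minimax mean square error is $(1+o(1))z(1-e^{-\rho})^k$ when $k\to\infty$ and $k\le\ln^2z$. This is our main result (Theorem 2).
- **Exact counting has a threshold.** At maximum throughput it takes about $2.18\ln z$ frames (Theorem 3).
- **Throughput costs little.** In the exponential regime, throughput-optimal frames need asymptotically about $4.7\%$ more slots than the best non-adaptive protocol of any kind (Theorem 4).

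## II. Related Work

### A. Tag Population Estimation for RFID Systems

The idle-slot estimator goes back to linear counting [2] and was developed for RFID by Kodialam and Nandagopal [3]. Chen *et al.* [4] prove a lower bound of order $1/(\epsilon^2\log(1/\epsilon))$ slots for relative error $\epsilon$ above $z^{-1/2}$. It gives no leading constants and does not reach the smaller errors studied here. Xiao *et al.* [5] repeat one seed to estimate arrivals and departures.

Our proof of Theorem 1 inserts tags in random order and keeps those that change the observation. This device comes from the martingale estimators of Cohen and Ting, analysed by Pettie *et al.* [6].

### B. Counting and Identification by Group Testing

An idle/busy slot is a group test [7]. Cheng [8] and Bshouty *et al.* [9] count $d$ defectives exactly with $O(d\log d)$ *adaptive* tests. The latter hash the items into a smaller universe and identify the occupied values.

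Our algorithm borrows this reduction. It also uses the smallest-satisfying-set decoder [10] and a layout like that of a Bloom filter [11]. The first-order sufficiency in Theorem 3 is what this reduction and the known identification results [7], [12] lead one to expect.

Lower bounds for non-adaptive identification use *disguised* items, all of whose tests are made positive by other items. They are counted with the Harris and Jensen inequalities [12]–[14], a step that we reuse. The converse of [12] produces confusable sets of the *same size*, which are no obstacle to counting. Our main task is to show that no design can make the errors caused by disguised tags cancel. To our knowledge, neither this converse nor the resulting sharp asymptotic formula was known.

## III. Technical Preliminaries

Table I collects the notation used throughout.

**Table I. Main Notations**

| Symbol | Meaning |
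|---|---|
| $n,\ z,\ \hat z$ | True, predicted and estimated population |
| $k,\ L,\ T$ | Number of frames, frame length, total number of slots |
| $\rho,\ p,\ q$ | $\rho=z/L$, $\ p=1-e^{-\rho}$, $\ q=p^k$ |
| $x,y,w$ | Reply patterns, that is, sets of slots |
| $\mu,\ \lambda$ | Distribution and Poisson intensity of patterns |
| $A_t$ | Set of patterns containing slot $t$ |
| $Y$ | Set of busy slots |

### A. Poisson Processes

Let $\eta$ be a Poisson process with finite intensity $\lambda$, and put $D_xF=F(\eta+x)-F(\eta)$. All functionals below are bounded by a polynomial in the number of points.

**Lemma 1** ([15]).

1. *(Mecke)* $E\sum_{x\in\eta}u(x,\eta-x)=\int E\,u(x,\eta)\,d\lambda(x)$.
2. *(Harris) Increasing events are nonnegatively correlated.*
3. *(Poincaré)* $\operatorname{Var}F\le\int E(D_xF)^2\,d\lambda(x)$.

For bounded $u(x)=u(x,\eta)$, the Kabanov–Skorokhod integral is
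$$\delta(u)=\sum_{x\in\eta}u(x,\eta-x)-\int u(x,\eta)\,d\lambda(x).$$
It satisfies two standard identities.

**Lemma 2.**
$$E[F\delta(u)]=\int E[u(x)D_xF]\,d\lambda(x),\tag{1}$$
$$E\,\delta(u)^2=\int E\,u(x)^2\,d\lambda(x)+\iint E[D_yu(x)\,D_xu(y)]\,d\lambda(x)d\lambda(y).\tag{2}$$

*Proof.* Mecke's formula gives (1). For (2), take $F=\delta(u)$, note that $D_x\delta(u)=u(x)+\delta(D_xu)$, and apply (1) again. ∎

### B. Other Inequalities

Besides the Chernoff, bounded-differences and Efron–Stein inequalities [16], we use the following.

- *Van Trees* [17]. Suppose that the prior density $\pi$ of $\theta$ is smooth on an interval and vanishes at its ends. If the observation has Fisher information $I(\theta)$, then $E(\hat\theta-\theta)^2\ge\big(E\,I(\theta)+\int\pi'^2/\pi\big)^{-1}$.
- *Occupancy* [18]. When $j$ balls fall independently and uniformly into $B$ bins, $r$ given bins are all occupied with probability at most $(1-(1-1/B)^j)^r$.
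- *Change of measure* [16]. $\ln E_Pe^F\ge E_QF-\mathrm{KL}(Q\|P)$.

## IV. System Model and Problem Formulation

### A. System Model

A *non-adaptive protocol* with $T$ slots specifies a distribution $\mu$ on subsets of the slots, possibly depending on a public random seed. Each of the $n$ tags independently draws a *pattern* from $\mu$ and replies in those slots. This is the usual ideal-hash assumption. The reader observes the union $Y$ of the patterns and outputs $\hat z$.

A *$k$-frame ALOHA protocol* is a non-adaptive protocol with $k$ frames of $L$ slots such that, for every seed,

1. each pattern contains exactly one slot of each frame, and
2. $\mu(A_t)=1/L$ for every slot $t$.

Each frame then has exactly the distribution of an ordinary ALOHA frame. Fresh seeds correspond to independent choices across frames, and a repeated seed to identical choices. Unlike [1], we hold $L$ fixed during the $k$ frames.

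### B. Tag Population Estimation Problem

Given an integer prediction $z$, let $\mathcal W=\{n:|n-z|\le z^{2/3}\}$. The *risk* of a protocol is
$$\max_{n\in\mathcal W}E_n(\hat z-n)^2.$$
Let $R^*(z,T)$ be its infimum over non-adaptive protocols, and $R_k(z,L)$ its infimum over $k$-frame ALOHA protocols.

Throughout, $z\to\infty$ and the load $\rho=z/L$ stays in a fixed compact subset of $(0,\infty)$. Implicit constants may depend on this subset.

**Lemma 3.** *Clip $\hat z$ to the interval spanned by $\mathcal W$. Let the population be $N\sim\mathrm{Poisson}(\theta)$, where $|\theta-z|\le z^{2/3}/2$. For large $z$, $E(\hat z-N)^2$ exceeds the risk by at most $e^{-z^{1/4}}$.*

*Proof.* Clipping does not increase the risk. We have $P(N\notin\mathcal W)\le e^{-\Omega(z^{1/3})}$ and $E(\hat z-N)^4=O(z^4)$. Apply Cauchy–Schwarz. ∎

For lower bounds we may therefore let the patterns form a Poisson process $\eta$ with intensity $\lambda=\theta\mu$. The bounds will be uniform in $\mu$, so we may also fix the seed.

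## V. Tag Population Estimation: Single Frame

Consider an ordinary frame of $z$ slots, of which $N_0$ are idle. The exact occupancy moments (see [1, Lemma 3]) give, uniformly for $n\in\mathcal W$,
$$E_nN_0=e^{-1}\big(2z-n+O(z^{1/3})\big),\qquad \operatorname{Var}_nN_0=(e^{-1}-2e^{-2}+o(1))z.$$
The EKF correction of [1], taken with full gain, is
$$\hat z=z+(z-eN_0).\tag{3}$$
Its risk is $(e-2+o(1))z$. The average of (3) over $k\le\ln^2z$ independent frames has risk $(e-2+o(1))z/k$.

## VI. Tag Population Estimation: Multiple Frames

### A. Measurement Model

We let each tag derive all its slots from one short fingerprint.

Split the $L$ slot positions into blocks whose sizes lie in $[k^6,2k^6]$. A block of size $B$ receives a codebook of
$$M=B\lceil k^{14}/q\rceil$$
words in $\{1,\dots,B\}^k$. In each coordinate, every symbol occurs $M/B$ times, in uniformly random order. These orders are independent across coordinates and blocks, and together they form the public seed.

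A tag picks a block with probability $B/L$ and then a uniform word from its codebook. In frame $l$ it replies in the slot given by the $l$th symbol. Since every coordinate is balanced, this is a $k$-frame ALOHA protocol.

An *explanation* of a block is a set of its codewords whose union is exactly the block's set of busy slots. The measurement $S$ is the sum, over blocks, of the smallest size of an explanation. Write $\sigma(n)=E_nS$.

### B. Tag Population Estimation Algorithm

**Algorithm 1** (executed by the reader)

*Input:* $z$, $L$, $k$. *Output:* $\hat z$.

1. Generate and broadcast the seed.
2. Run $k$ frames and record the busy slots.
3. Find a smallest explanation of each block, and compute $S$.
4. Return $\displaystyle \hat z=z+\frac{S-\sigma(z)}{\sigma(z+1)-\sigma(z)}$.

Step 4 is the same linearised correction as (3), with $S$ in place of the idle count. Step 3 may use exhaustive search, and we make no claim of computational efficiency.

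## VII. Performance Analysis

### A. Single-Frame Case

**Theorem 1.** *Among all non-adaptive protocols with $z$ slots,*
$$R^*(z,z)=(e-2+o(1))z.$$
*The ordinary frame with estimator (3) attains this value.*

*Remark.* Competing protocols may use unequal slot loads and any number of replies per tag.

The proof uses two lemmas. Write $a_t=\lambda(A_t)$.

**Lemma 4.** *In the Poisson model,*
$$\operatorname{Var}E[N\mid Y]\le\frac1{(e-1)^2}\int\!\!\int_0^1e^{2s}\Big(1-\prod_{t\in x}(1-e^{-a_ts})\Big)ds\,d\lambda(x).$$

*Proof.* Give each tag an independent uniform time in $[0,1]$, and let $Y_s$ be the union of the patterns with time below $s$. Put $\psi(s)=e^s/(e-1)$ and
$$u_1(x,s)=\psi(s)\mathbf 1\{x\not\subseteq Y_s\},\qquad u_2(x,s)=\psi(s)\mathbf 1\{x\subseteq Y_s\}.$$
Since $\int_0^1\psi=1$, we have $E[\delta(u_1)+\delta(u_2)\mid Y]=E[N\mid Y]-\theta$.

Adding a point at which $u_2\ne0$ does not change $Y$, so (1) gives $E[\delta(u_2)\mid Y]=0$. Hence $\operatorname{Var}E[N\mid Y]\le E\,\delta(u_1)^2$.

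The double integral in (2) vanishes for $u_1$, because $u_1(x,s)$ depends only on earlier points. Finally, Harris's inequality gives $P(x\subseteq Y_s)\ge\prod_{t\in x}(1-e^{-a_ts})$. ∎

**Lemma 5.** *For all $d\ge0$ and $a_1,\dots,a_d>0$,*
$$\int_0^1e^{2s}\Big(1-\prod_{i=1}^d(1-e^{-a_is})\Big)ds\le e-2+\sum_{i=1}^d\frac1{a_i}.$$

*Proof.* Define
$$f(a)=\int_0^1e^{(2-a)s}ds,\qquad g(a)=f(a)-\frac1a,\qquad \chi(a)=2f(2a)-f(3a).$$
The function $f$ is convex and decreasing. The function $\chi$ is decreasing, because $2y^2-y^3$ increases on $[0,1]$. We first establish five bounds.

*(a) $g(a)\le e-2$.* Convexity gives $e^{(1-a)s}\le1-s+se^{1-a}\le1-s+s/a$. Multiply by $e^s$ and integrate.

*(b) $g(a)\le1.049-a/4$ for $a\le3$.* For $t=2-a\in[0,2)$, the power series of $g(a)+a/4$ is $1+t^2(2-t)/48$ followed by nonpositive terms. It is therefore below $1.025$. On $[2,3]$, Jensen's inequality gives $f''(a)\ge\frac13e^{-3(a-2)/4}\ge2/a^3$. So $g(a)+a/4$ is convex there, with endpoint values $1$ and $1.0487\ldots$

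*(c) $f(a)\ge1.38-a/4$.* The convex function $f(a)+a/4$ exceeds $1.382$ at $a=3$. Its slope lies in $(-0.015,0)$ at $3$ and is positive at $3.1$.

*(d) $g(b)\le f(b+2)$ for $b\ge3$.* This is equivalent to $(4-b)e^b\le(e^2-1)b+2$. It holds at $3$, after which the left side decreases and the right side increases.

*(e) $g(b)\le\chi(b)$ for all $b>0$.* We distinguish three ranges.

- For $b\le1.75$, use (a) and $\chi(1.75)>0.73$.
- For $1.75\le b\le3$, bound $f(2b)$ below by the tangent of $f$ at $4.9$. This gives a concave lower bound on $\chi(b)+b/4$ that exceeds $1.053$ at both endpoints. Now use (b).
- For $b\ge3$, we have $b\chi(b)\ge\ell(b):=\frac{0.98b}{b-1}-\frac b{3b-2}$, and $\ell$ decreases. So does $bg(b)$, whose derivative is $\big((t^2+2t+2)e^{-t}-2\big)/t^2$ with $t=b-2$. It remains to check that $3g(3)<0.9<\ell(4)$, $\ 4g(4)<0.8<\ell(5)$ and $5g(5)<0.6<\ell(\infty)$.

Now order the loads so that $a_1\le\dots\le a_d$. The left side of the lemma minus $\sum1/a_i$ equals
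$$\sum_i\Big[\int_0^1e^{(2-a_i)s}\prod_{l<i}(1-e^{-a_ls})\,ds-\frac1{a_i}\Big].$$
Each term with $i\ge3$ is at most $g(a_i)-\chi(a_i)\le0$. The case $d=0$ is trivial, and $d=1$ is (a). It remains to show that $G=g(a)+g(b)-f(a+b)\le e-2$ for $a\le b$.

- If $b\le3$, then (b) and (c) give $G\le0.718<e-2$.
- If $b>3$ and $a\le2$, then (d) gives $G\le g(a)\le e-2$.
- If $b>3$ and $2<a\le3$, then (b), (d) and convexity give $G\le0.549+f(5)-f(6)<0.63$.
- If $a>3$, then (d) gives $G\le2f(5)<0.64$. ∎

*Proof of Theorem 1.* Sec. V gives the upper bound.

For the lower bound, note that $\int\sum_{t\in x}a_t^{-1}d\lambda(x)\le T=z$. Lemmas 4 and 5 therefore yield
$$\operatorname{Var}E[N\mid Y]\le\frac{(e-2)\theta+z}{(e-1)^2}.$$
The Fisher information of $Y$ about $\theta$ is $\theta^{-2}\operatorname{Var}E[N\mid Y]$.

Give $\theta$ a $\cos^2$ prior $\pi$ on $|\theta-z|\le z^{2/3}/2$, for which $\int\pi'^2/\pi=O(z^{-4/3})$. The van Trees inequality gives
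$$E(\hat z-\theta)^2\ge(e-1-o(1))z.$$

Integration by parts shows that $E[\theta-N\mid N]=1+E[\theta\pi'(\theta)/\pi(\theta)\mid N]$, whose $L^2$ norm is $O(z^{1/3})$. Also, $Y$ and $\theta$ are independent given $N$, and $E(N-\theta)^2=z$. With $V=E(\hat z-N)^2$, we obtain
$$E(\hat z-\theta)^2\le V+z+O(z^{1/3})\sqrt V.$$
Thus $V\ge(e-2-o(1))z$, and Lemma 3 completes the proof. ∎

### B. Multi-Frame Case

**Theorem 2.** *Let $k\to\infty$ with $k\le\ln^2z$, and let $\rho=z/L$ stay in a compact subset of $(0,\infty)$. Then*
$$R_k(z,L)=(1+o(1))\,z\,(1-e^{-\rho})^k,$$
*and Algorithm 1 attains this value.*

*Remark.* Call a tag *hidden* if other tags occupy all its slots. With fresh seeds, the expected number of hidden tags is about $zq$. The theorem says that their Poisson-sized fluctuation is the only unavoidable error.

A lower bound on the number of hidden tags does not suffice, because tags can hide one another. For example, two tags with the same pattern are both hidden, yet they cause an undercount of only one. We must show that no design profits from such dependence.

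We prove four auxiliary lemmas. The first analyses one block of Algorithm 1. If the block holds $j$ tags, let $\Lambda\in[0,j]$ be $j$ minus the smallest size of an explanation. Call $j$ *typical* if $|j-\rho B|\le B/k^2$.

**Lemma 6.** *Uniformly over typical $j$, $\ E\Lambda^2\le(1+o(1))\rho Bq$.*

*Proof.* The event that two tags pick the same codeword index contributes at most $j^4/M=o(Bq)$. Assume from now on that the indices are distinct.

Let $E_{r,i}$ be the event that some explanation drops $r$ of the true words and adds $i$ false ones. Then
$$\Lambda^2\le\mathbf 1_{E_{1,0}}+j^2\sum_{2\le r\le j,\ i<r}\mathbf 1_{E_{r,i}}.\tag{4}$$
We bound $P(E_{r,i})$ by summing over at most $j^rM^i$ choices of indices. Each choice involves at most $2j$ words. Their joint probabilities are at most $(1-2j/M)^{-2jk}=1+o(1)$ times those of independent uniform words. We may therefore compute with independent words.

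*Bounded $r$.* In a given frame, the $r+i$ dropped or added words use distinct slots, except with probability $O(1/B)$. If the slots are distinct, the kept words must occupy all of them. By the occupancy inequality, the frame is consistent with probability at most $p^{r+i}+O(k^{-2})$. Hence
$$P(E_{r,i})\le(1+o(1))j^rM^iq^{r+i}.$$
This is $(1+o(1))\rho Bq$ for $(r,i)=(1,0)$, and at most $k^{O(1)}q^2$ for each fixed $r\ge2$.

*Large $r$.* Let $\mathcal E$ be the event that in every frame the block's number of busy slots is within $B/k$ of $pB$. By bounded differences, $P(\mathcal E^c)\le e^{-\Omega(k^4)}$.

Condition on the true words in a frame that meets this requirement. Suppose that $b$ slots are busy and that $u$ of them contain no kept word. The false words must all land in busy slots and must fill these $u$ slots. This has probability at most
$$(b/B)^i\big(1-(1-1/b)^i\big)^u\le(p+1/k)^i\gamma^u$$
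for a constant $\gamma<1$, since $i=O(b)$.

To average $\gamma^u$, place the kept words first and then the dropped words one at a time. While at most $(1+p)B/2$ slots are busy, each dropped word opens a new slot with probability at least $(1-p)/2$. The expectation of $\gamma^u$, restricted to frames meeting the requirement, is thus at most
$$\big(1-(1-\gamma)(1-p)/2\big)^r=:e^{-\alpha r}.$$
Multiplying over frames and using $Mq=O(k^{20})$ gives
$$P(E_{r,i}\cap\mathcal E)\le(k^{27}e^{-\alpha k})^r$$
for large $k$. Choose a constant $r_0$ with $e^{-\alpha r_0}\le p^3$. The sum of these bounds over $r>r_0$ and $i<r$ is $O(q^2)$.

Substituting both ranges of $r$ into (4) proves the lemma. ∎

The next three lemmas concern an arbitrary $k$-frame ALOHA protocol in the Poisson model with $\lambda=z\mu$. Every slot then has mass $\lambda(A_t)=\rho$. Put
$$h(x)=P(x\subseteq Y),\qquad\Gamma(x)=\{w:w\cap x\ne\emptyset\}.$$
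We have $\lambda(\Gamma(x))\le\rho k$, and $h(x)\ge q$ by Harris's inequality.

**Lemma 7.** *Let $v(x,\eta)\in\{0,1\}$ vanish unless $x\subseteq Y$. Put*
$$m=\int E\,v(x)\,d\lambda(x),\qquad\Pi=\iint E[D_yv(x)\,D_xv(y)]\,d\lambda(x)d\lambda(y).$$
*If $m>0$, every estimator satisfies $E(\hat z-N)^2\ge m^2/(m+|\Pi|)$.*

*Proof.* Whenever $v(x)=1$, adding $x$ leaves $Y$ unchanged, so $D_x(N-\hat z)=1$. By (1), $E[(N-\hat z)\delta(v)]=m$. By (2), $E\,\delta(v)^2=m+\Pi$. Apply Cauchy–Schwarz. ∎

Call $x$ *regular* if $h(x)\le k^3q$. For such a pattern Harris's inequality is nearly tight. We show that the sets $A_t$, $t\in x$, must then be nearly disjoint.

**Lemma 8.** *Uniformly over regular $x$,*
$$J(x):=\int|x\cap w|\,(|x\cap w|-1)\,d\lambda(w)=O(\ln^2k).$$

*Proof.* Call $w$ *multiple for $x$* if $|x\cap w|\ge2$. For $t\in x$, let $\omega_t\le\rho$ be the mass of the multiple patterns that contain $t$. The total mass of multiple patterns is at most $\frac12\sum_t\omega_t$.

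Select each multiple tag independently with a small constant probability $\epsilon$. Harris's inequality, applied to the unselected tags, gives
$$h(x)\ge E\prod_{t\in x\text{ missed by the selected tags}}\big(1-e^{\epsilon\omega_t-\rho}\big).$$
Change measure by multiplying the intensity of the selected tags by $\kappa=p^{-2}$. The divergence is $\kappa\ln\kappa-\kappa+1$ per unit of selected mass. Therefore $\ln h(x)\ge\sum_{t\in x}\varphi(\epsilon\omega_t)$, where
$$\varphi(s)=e^{-\kappa s}\ln(1-e^{s-\rho})-\tfrac s2(\kappa\ln\kappa-\kappa+1).$$
Here $\varphi(0)=\ln p$ and $\varphi'(0)=\frac12(1/p-1)^2>0$. For small enough $\epsilon$, it follows that
$$\sum_t\omega_t=O\big(\ln(h(x)/q)\big)=O(\ln k).\tag{5}$$

Next, $P(x\subseteq Y\cup w)\ge qp^{-|x\cap w|}$. Mecke's formula and a Poisson tail bound give
$$q\int_{\Gamma(x)}p^{-|x\cap w|}d\lambda(w)\le E\big[\eta(\Gamma(x));\,x\subseteq Y\big]\le k^2h(x)+o(q)\le2k^5q.$$
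So the patterns with $|x\cap w|>j_0:=7\ln k/\ln(1/p)$ have mass at most $2k^{-2}$, and they contribute at most $2$ to $J(x)$. The remaining patterns contribute at most $j_0\sum_t\omega_t$, which is $O(\ln^2k)$ by (5). ∎

The next lemma is a four-cycle count in the manner of Kővári, Sós and Turán.

**Lemma 9.** *For any sets $\mathcal A,\mathcal B$ of regular patterns,*
$$\int_{\mathcal A}\int_{\mathcal B}|y\cap w|\,d\lambda(w)d\lambda(y)\le O(\ln k)\,\big(\lambda(\mathcal A)\lambda(\mathcal B)\big)^{3/4}.$$

*Proof.* Put $b=\lambda(\mathcal A)$, $u_t=\lambda(\mathcal A\cap A_t)$ and $G_{tt'}=\lambda(\mathcal A\cap A_t\cap A_{t'})$. By Cauchy–Schwarz,
$$\|u\|^4=\Big(\int_{\mathcal A}\sum_{t\in y}u_t\,d\lambda(y)\Big)^2\le b\,u^{\mathsf T}Gu.$$
The diagonal entries of $G$ are at most $\min(\rho,b)\le\sqrt{\rho b}$. Its off-diagonal entries satisfy
$$\sum_{t\ne t'}G_{tt'}^2\le\int_{\mathcal A}J\,d\lambda=O(b\ln^2k).$$
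Hence $G$ has operator norm $O(\sqrt b\ln k)$, and $\|u\|^2=O(b^{3/2}\ln k)$.

The integral in the lemma is the inner product of $u$ with the corresponding vector for $\mathcal B$. Cauchy–Schwarz finishes the proof. ∎

*Proof of Theorem 2.*

**Upper bound.** Index the blocks by $b$. Let block $b$ have size $B_b$ and hold $j_b$ tags, so that $S=n-\sum_b\Lambda_b$.

Put $\phi_b(j)=E[\Lambda_b\mid j_b=j]$. This is always at most $j$. Since $\Lambda_b$ is a nonnegative integer, Lemma 6 shows that it is $O(k^6q)$ for typical $j$.

For $n\in\mathcal W$, all integers within $2$ of $j_b$ are typical except with probability $e^{-\Omega(k^2)}$. The exceptional event contributes $o(q^2)$ to each block moment used below.

Given the counts $j_b$, the $\Lambda_b$ are independent. Apply Lemma 6 to each of them, and the Efron–Stein inequality to the tags' block choices:
$$\operatorname{Var}_nS\le\sum_bE\Lambda_b^2+\operatorname{Var}\sum_b\phi_b(j_b)\le(1+o(1))zq+O(zk^{12}q^2)=(1+o(1))zq.$$

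Let $\Delta$ denote the forward difference. Since $j_b$ is binomial,
$$\Delta\sigma(n)=1-\sum_b\frac{B_b}L\,E\,\Delta\phi_b(j_b)=1+O(k^6q),$$
$$\Delta^2\sigma(n)=-\sum_b\Big(\frac{B_b}L\Big)^2E\,\Delta^2\phi_b(j_b)=O(k^{12}q/z).$$
The bias of $\hat z$ on $\mathcal W$ is therefore $O(z^{1/3}k^{12}q)$, whose square is $o(zq)$. The risk is at most $(1+o(1))zq$.

**Lower bound.** Since $k\le\ln^2z$, the error term in Lemma 3 is $o(zq)$. We work in the Poisson model, in four steps.

*Step 1: most patterns are regular.* Apply Lemma 7 with $v(x)=\mathbf 1\{x\subseteq Y\}$. When $x$ is covered, at most $k$ tags are indispensable for covering it. Mecke's formula thus gives $\int E\,D_yv(x)\,d\lambda(y)\le kh(x)$, and so $0\le\Pi\le km$. It follows that
$$E(\hat z-N)^2\ge\frac1{k+1}\int h\,d\lambda.$$
We are done unless $\int h\,d\lambda<(k+1)zq$, which we now assume. The irregular patterns then have mass at most $2z/k^2$.

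Call $x$ *good* if it is regular and the irregular patterns in $\Gamma(x)$ have mass at most $1$. The integral of that mass over $x$ is at most $\rho k\cdot2z/k^2$. Hence the good patterns have mass $(1-O(1/k))z$.

*Step 2: few patterns have much the same neighbours.* Call two good patterns $x,y$ *twins* if
$$\lambda(\Gamma(x)\cap\Gamma(y))>k^{0.9}.$$
Let $\mathcal T(x)$ be the set of twins of $x$, and let $\beta$ be its mass. Apply Lemma 9 to $\mathcal T(x)$ and the regular part of $\Gamma(x)$:
$$\beta\,(k^{0.9}-1)\le O(\ln k)(\beta\rho k)^{3/4}.$$
Thus $\beta=O(k^{-0.6}\ln^4k)$. By Cauchy–Schwarz and Lemma 8,
$$\int_{\mathcal T(x)}|x\cap y|\,d\lambda(y)\le\beta+\sqrt{\beta J(x)}=o(1).\tag{6}$$

The set $\Gamma(x)\cap\Gamma(y)$ contains $\bigcup_{t\in x\cap y}A_t$, whose mass is at least $\rho|x\cap y|-J(x)$. Consequently
$$|x\cap y|=O(k^{0.9})\quad\text{for good }x,y\text{ that are not twins.}\tag{7}$$

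*Step 3: choosing $v$.* For good $x$, disregard all tags with patterns in $\mathcal T(x)$. Let $H_x$ be the event that the remaining tags cover $x$. Let $U_x$ be the sum of $|x\cap w|$ over the remaining tags $w$ that are multiple for $x$. Define
$$v(x)=\mathbf 1\{x\text{ is good},\ H_x\text{ holds},\ U_x\le k^{0.9}\}.$$

We claim that $E\,v(x)\ge(1-o(1))q$ for good $x$. Put $\epsilon=k^{-1/2}$. Let $P'$ be the Poisson law in which the intensity of each remaining multiple pattern $w$ is multiplied by $e^{-\epsilon|x\cap w|}$. Then
$$E[e^{-\epsilon U_x};H_x]=E[e^{-\epsilon U_x}]\,P'(H_x).$$
The first factor on the right is at least $1-\epsilon J(x)=1-o(1)$.

Under $P'$, the remaining patterns give slot $t\in x$ a mass $\rho-\epsilon_t$, where $\epsilon_t\ge0$. By (6),
$$\sum_t\epsilon_t\le o(1)+2\epsilon J(x)=o(1).$$
Harris's inequality now gives $P'(H_x)\ge\prod_t(1-e^{\epsilon_t-\rho})=(1-o(1))q$.

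On the other hand, regularity gives
$$E[e^{-\epsilon U_x};H_x]\le E\,v(x)+e^{-k^{0.4}}k^3q.$$
This proves the claim. Hence $m\ge(1-o(1))zq$ for this choice of $v$.

*Step 4: bounding $\Pi$.* Suppose that $D_yv(x)\,D_xv(y)\ne0$. Then $x$ and $y$ are good, they intersect, and they are not twins. Moreover, $v(x,\eta)=1$ or $v(x,\eta+y)=1$. In either case, the tags of $\eta$ outside $\mathcal T(x)$ cover $x\setminus y$, and $U_x\le k^{0.9}$. The same holds with $x$ and $y$ exchanged.

Let $Z$ be the number of tags in $\Gamma(x)\cap\Gamma(y)$. Its mean is at most $k^{0.9}$, so
$$P(Z>k/8)\le(8ek^{-0.1})^{k/8}=o(q^2).$$

Condition on these $Z$ tags. Let $x'$ consist of the slots of $x\setminus y$ missed by those of them that lie outside $\mathcal T(x)$. Define $y'$ symmetrically. If $Z\le k/8$ and the product is nonzero, then (7) gives, for large $k$,
$$|x'|\ge k-|x\cap y|-Z-U_x\ge5k/6,$$
and likewise $|y'|\ge5k/6$.

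In addition, tags in $\Gamma(x)\setminus\Gamma(y)$ must cover $x'$, and tags in $\Gamma(y)\setminus\Gamma(x)$ must cover $y'$. These two sets of patterns are disjoint from each other and from the set we conditioned on. The two covering events are therefore conditionally independent.

For any fixed $x'\subseteq x$ with $|x'|\ge5k/6$, Harris's inequality gives
$$P(x'\subseteq Y)\le h(x)\,p^{-(k-|x'|)}\le k^3q^{5/6}.$$
The product is thus nonzero with probability at most $k^6q^{5/3}+o(q^2)$. Intersecting pairs have total mass at most $z\rho k$, so
$$|\Pi|=O(zk^7q^{5/3})=o(zq).$$
Lemma 7 yields $E(\hat z-N)^2\ge m-|\Pi|\ge(1-o(1))zq$. ∎

### C. Exact Counting and the Cost of Throughput

**Theorem 3.** *Let $\rho$ stay in a compact subset of $(0,\infty)$, let $k\le\ln^2z$, and put $q=(1-e^{-\rho})^k$.*

1. *If $zq\to0$, the rounded output of Algorithm 1 equals $n$ with probability tending to one, uniformly over $n\in\mathcal W$.*
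2. *If $zq/k^2\to\infty$, every $k$-frame ALOHA protocol has $\min_{n\in\mathcal W}P_n(\hat z=n)\to0$.*

*Exact counting thus takes $\ln z/\ln(1/p)+O(\ln\ln z)$ frames.*

**Theorem 4.** *Let $T=cz$, where $c\to\infty$ and $c\le\ln^2z$. Over all non-adaptive protocols, for large $z$,*
$$\frac z{3c}\,e^{-c\ln^22}\le R^*(z,T)\le(1+o(1))\,z\,e^{-c\ln^22}.$$

Both converses rest on one lemma. Take $\lambda=z\mu$, and split the tags into independent Poisson processes $\eta_1,\eta_2$ with intensities $s\lambda$ and $(1-s)\lambda$. Let $C$ be the $\lambda$-mass of the patterns covered by $\eta_1$.

**Lemma 10.** *Every estimator satisfies*
$$E(\hat z-N)^2\ge(1-s)\,EC,\qquad P(\hat z=N)\le E\max_j\frac{e^{-(1-s)C}((1-s)C)^j}{j!}.$$

*Proof.* Reveal $\eta_1$ and those tags of $\eta_2$ that $\eta_1$ does not cover. This determines $Y$. The number of unrevealed tags is conditionally Poisson with mean $(1-s)C$. ∎

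*Proof of Theorem 3.* Part 1 follows from Theorem 2 and Markov's inequality.

For part 2, take $s=1-1/(2k)$. Harris's inequality and concavity give
$$EC\ge z(1-e^{-s\rho})^k\ge z(sp)^k\ge zq/2.$$
Adding a tag to $\eta_1$ increases $C$ by at most $\rho k$. As in Step 1 above, $\int E\,D_wC\;s\,d\lambda(w)\le k\,EC$. The Poincaré inequality now gives
$$\operatorname{Var}C\le\rho k^2EC=o\big((EC)^2\big).$$
Hence $(1-s)C\to\infty$ in probability, and Lemma 10 gives $P(\hat z=N)\to0$. Since $P(N\in\mathcal W)\to1$, the claim follows. ∎

*Proof of Theorem 4.* We use the standard fact that $-a\ln(1-e^{-a})$ has maximum $\ln^22$, attained at $a=\ln2$.

For the lower bound, take $s=1-1/c$. The Harris and Jensen inequalities give
$$EC\ge z\exp\Big(\frac1z\sum_{t:a_t>0}a_t\ln(1-e^{-sa_t})\Big)\ge ze^{-(c/s)\ln^22}\ge ze^{-(c+2)\ln^22}.$$
Since $e^{-2\ln^22}>0.38$, Lemmas 10 and 3 give the stated bound.

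For the upper bound, apply Theorem 2 with $k=\lceil c\ln2\rceil$ and $L=\lfloor T/k\rfloor$. Then $\rho=\ln2+O(1/c)$. Because $\ln 2$ is a stationary point, $k\ln(1-e^{-\rho})=-c\ln^22+o(1)$. ∎

## VIII. Numerical Analysis

Table II evaluates the asymptotic formulas at four loads. It does not report simulations.

**Table II. Throughput and Optimal Convergence**

| Load $\rho$ | Throughput $\rho e^{-\rho}$ | Error factor per frame $p$ | Exponent $\rho\ln(1/p)$ per $z$ slots | Frames for an exact count |
|---|---|---|---|---|
| $0.5$ | 0.303 | 0.393 | 0.466 | $1.07\ln z$ |
| $\ln2$ | 0.347 | 0.500 | 0.480 | $1.44\ln z$ |
| $1$ | 0.368 | 0.632 | 0.459 | $2.18\ln z$ |
| $1.5$ | 0.335 | 0.777 | 0.379 | $3.96\ln z$ |

The operating point of [1] is $\rho=1$. There, each additional frame asymptotically multiplies the optimal mean square error by $0.632$. Averaging independent frames multiplies it only by $k/(k+1)$.

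By Theorem 4, no non-adaptive protocol has an exponent above $\ln^22$. The ratio of the two exponents is $\ln^22/\ln\frac e{e-1}\approx1.047$, which is the asymptotic cost in slots of keeping maximum throughput.

## IX. Conclusion

For a static population near a known prediction, and for non-adaptive reply rules, the ordinary ALOHA frame is asymptotically the best measurement of its length. Over many frames, correlating the hash values preserves the throughput of each frame and lowers the mean square error to $(1+o(1))z(1-e^{-\rho})^k$. In the range of Theorem 2, no other correlation does better, even by a constant factor.

Three questions remain open. Algorithm 1 uses very large blocks and exhaustive decoding, so a practical version needs further work. We do not know whether the factor $1/(3c)$ in Theorem 4 can be removed. We also do not know whether Theorem 1 still holds when the reader may adapt after every slot.
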